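# FEASIBLE SETS OF METRICALLY REGULAR LIPSCHITZIAN CONE-CONSTRAINED SYSTEMS IN DIMENSION FOUR AND HIGHER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which closed subsets of $\mathbb R^n$, $n\ge4$, are feasible sets of metrically regular Lipschitzian cone-constrained systems, for arbitrary Banach range spaces and closed convex cones. They are exactly the sets satisfying an interior or an exterior John condition. One inequality suffices in the first case and three equations in the second. The main step characterizes the fibres of Lipschitz quotient mappings $\mathbb R^n\to\mathbb R^m$ for $3\le m\le n-2$, and also for $m=n-1$ when $n\ge4$ is even. In these dimensions every nonempty closed subset of a hyperplane is such a fibre, and so are Cantor sets of every Hausdorff dimension in $(0,n)$.

**Key words:** variational analysis, cone constraints, metric regularity, constraint qualifications, Lipschitz quotient mappings, John domains

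**MSC subject classifications:** 49J52, 49J53, 90C31, 90C34, 46B80

## 1 Introduction

This paper concerns the geometry of the *feasible set* $S$ of a *cone-constrained system*

$$f(x)\in-\Theta\subset Y,\qquad x\in\mathbb R^n,\tag{1.1}$$

where $Y$ is a Banach space, $\Theta$ is a closed convex cone, and $f$ is Lipschitz continuous. Put $F(x):=f(x)+\Theta$, so that $S=F^{-1}(0)$. The system is *globally metrically regular* if, for some $\mu>0$,

$$d\big(x;F^{-1}(y)\big)\le\mu\,d\big(y;F(x)\big)\tag{1.2}$$

for all $x$ and $y$. It is *metrically regular around* $(\bar x,0)$, where $\bar x\in S$, if (1.2) holds near this pair.

For smooth $f$, the local property is equivalent to Robinson's constraint qualification [15]. Mordukhovich and Nghia [13] obtained coderivative conditions for it when $f$ is merely Lipschitzian and $Y$ is arbitrary. Their Example 7.4 shows that limiting qualification conditions can hold where their convexified counterparts fail. All these conditions test a given description of $S$. When the test fails, one may perturb the constraints, as in [3], but this changes the feasible set. We ask *which sets admit a metrically regular description at all*.

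The answer involves two forms of the twisted cone condition going back to John [11]. A *path* will mean a $1$-Lipschitz curve $\gamma\colon[0,\infty)\to\mathbb R^n$.

**(I)** There is $c\in(0,1]$ such that every $x\in S$ is the initial point of a path with $d(\gamma(t);\mathbb R^n\setminus S)\ge ct$ for all $t$.

**(E)** There is $c\in(0,1]$ such that every $x\in\mathbb R^n$ is the initial point of a path with $d(\gamma(t);S)\ge ct$ for all $t$.

Either condition holds *locally at* $\bar x\in S$ if, for some $\rho>0$, it is satisfied for $|x-\bar x|\le\rho$ and $t\le\rho$.

We prove that, for $n\ge4$, a nonempty closed set has a globally metrically regular description (1.1) if and only if it satisfies (I) or (E). The same is true locally. The substantial part is the sufficiency of (E). Every such set is the zero set of a metrically regular Lipschitzian mapping into $\mathbb R^m$, provided that

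$$3\le m\le n-2,\qquad\text{or}\qquad m=n-1\ \text{ with } n\ge4\text{ even}.\tag{1.3}$$

Regular smooth equations define manifolds of dimension $n-m$, and Clarke's implicit function theorem [5] produces Lipschitz graphs of that dimension. In the range (1.3), metric regularity of Lipschitzian equations retains none of this structure.

Lipschitzian and globally metrically regular mappings are known in Banach space geometry as *Lipschitz quotient mappings*. They were introduced by Bates, Johnson, Lindenstrauss, Preiss, and Schechtman [2], who began the study of their fibres. The fibres are finite when $n=m=2$ [2, 12], and Randrianantoanina [14] investigated their structure for $m=1$. The closest earlier result is due to Csörnyei [7], who constructed a Lipschitz quotient mapping $\mathbb R^3\to\mathbb R^2$ with a fibre containing a plane. We know of no earlier description of all possible fibres for any $n>m\ge2$. Open mappings without metric estimates have long been known to be flexible; see Walsh [18]. For one inequality, the counterpart of (I) under Clarke's qualification condition is the epi-Lipschitzian property; see Cornet and Czarnecki [6].

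Our construction folds the complement of $S$ onto one simplex, using a colouring device of Alexander [1]. The direction of $f$ is then supplied by a Hopf fibration with a small hole removed. The difficulty is to make $|f|$ both increase and decrease along the fibres of this direction. We confine its possible extrema to ribbons that cross all facets of the simplex. On unfolding, the ribbons become networks spanning the complement of $S$, and condition (E) lets us remove the extrema there.

Section 2 collects the variational tools, and Section 3 proves that (I) or (E) is necessary. The model on the simplex is built in Section 4 and used in Section 5 to prove the main theorem. Section 6 treats general cone-constrained systems. Section 7 gives applications and shows that three equations cannot be replaced by two.

We write $|\cdot|$ for the Euclidean norm, $\mathbb B_r(x)$ for closed balls, $\mathbb B_Y$ for the unit ball of $Y$, and $\mathbb S^d$ for the unit sphere of $\mathbb R^{d+1}$. Also $a_+:=\max\{a,0\}$ and $d(x;\emptyset):=\infty$. The letter $C$ denotes constants that may change from line to line and do not depend on the points considered.

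## 2 Tools of Variational Analysis and Metric Geometry

Metrics are allowed to take the value $\infty$. A real function $\psi$ on a metric space *descends at rate* $\kappa>0$ at $x$ if

$$\limsup_{x'\to x}\frac{\psi(x)-\psi(x')}{d(x,x')}\ge\kappa,$$

and it *ascends* if $-\psi$ descends. We add *along the fibres of* $\sigma$ when $x'$ is restricted by $\sigma(x')=\sigma(x)$.

A mapping $g$ is *linearly open* if there is $c>0$ such that $g(\mathbb B_r(x))\supset\mathbb B_{cr}(g(x))$ for every $x$ and all sufficiently small $r$, depending on $x$. This property is preserved under composition.

The first proposition is standard; see [10]. Its last assertion is a global finite-dimensional form of the scalarized criterion in [13, Theorem 6.1].

**Proposition 2.1 (descent and metric regularity).** *Let $\psi\colon\mathbb R^n\to\mathbb R$ be continuous.*

**(i)** *If $\psi$ descends at rate $\kappa$ at each $z\in\mathbb B_r(x)$ with $\psi(z)\le\psi(x)$, then $\min_{\mathbb B_r(x)}\psi\le\psi(x)-\kappa r$.*

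**(ii)** *If $\psi$ descends at rate $\kappa$ everywhere, then $\psi+\mathbb R_+$ is globally metrically regular.*

**(iii)** *Let $f\colon\mathbb R^n\to\mathbb R^m$ be Lipschitzian. If $\langle y^*,f\rangle$ descends at rate $\kappa$ everywhere for each unit vector $y^*$, then $f$ is globally metrically regular.*

**Proof.** For $0<\kappa'<\kappa$, let $z$ minimize $\psi+\kappa'|\cdot-x|$ over $\mathbb B_r(x)$. Then $\psi(z)\le\psi(x)$, so the descent assumption forces $|z-x|=r$. Hence $\psi(z)\le\psi(x)-\kappa'r$. This proves (i), and (ii) follows.

For (iii), suppose that $f(z)\ne y$ and put $y^*:=(f(z)-y)/|f(z)-y|$. Then

$$|f(z')-y|=|f(z)-y|+\langle y^*,f(z')-f(z)\rangle+O(|z'-z|^2).$$

Thus $|f-y|$ descends at rate $\kappa$ wherever it is positive. By (i), it has a zero in $\mathbb B_r(x)$ whenever $\kappa r>|f(x)-y|$. $\triangle$

Growth at a fixed positive scale can be converted into infinitesimal ascent by a sup-convolution.

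**Proposition 2.2 (removal of local maxima).** *Let $X$ be a metric space with compact closed balls, in which points at finite distance are joined by geodesics. Let $h\colon X\to\mathbb R$ be $L$-Lipschitz. Suppose that, for some $R>0$, each ball $\mathbb B_R(x)$ contains a point $y$ with $h(y)\ge h(x)+1$. Then there is a Lipschitzian function $v$ with $h\le v\le h+LR$ that ascends at rate $1/(2R)$ everywhere.*

**Proof.** Put $\chi(t):=t/(2R)+L(t-R)_+$ and

$$v(x):=\sup_{y\in X}\big\{h(y)-\chi(d(x,y))\big\}.$$

The expression in braces is at most $h(x)+LR-d(x,y)/(2R)$. Hence the supremum is attained and $v\le h+LR$. The function $v$ is Lipschitzian because $\chi$ is. By assumption $v(x)\ge h(x)+1/2$, so a maximizer $y$ differs from $x$. For $x'$ on a geodesic from $x$ to $y$, we get $v(x')\ge v(x)+d(x,x')/(2R)$. $\triangle$

For a proper open subset $U$ of $\mathbb R^n$, put $\delta:=d(\cdot;\mathbb R^n\setminus U)$. The *quasihyperbolic distance* $k(x,x')$ is the infimum of $\int_\gamma ds/\delta$ over curves joining $x$ and $x'$ in $U$. The space $(U,k)$ has compact closed balls, and points in the same component are joined by geodesics [8]. The function $\log\delta$ is $1$-Lipschitz for $k$, and $\delta(x)k(x,x')/|x-x'|\to1$ as $x'\to x$.

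**Proposition 2.3 (quasihyperbolic estimates).**

**(i)** *Suppose that, for some $c\in(0,1]$, each $x\in U$ starts a path with $\delta(\gamma(t))\ge ct$. Then for every $A>0$ there is $R>0$ such that each $x\in U$ admits points $x^\pm$ with*

$$k(x,x^\pm)\le R\quad\text{and}\quad\pm\big(\log\delta(x^\pm)-\log\delta(x)\big)\ge A.$$

**(ii)** *If $g\colon U\to\mathbb R^m$ is bounded and $k$-Lipschitz, then $\delta g$, extended by zero, is Lipschitzian on $\mathbb R^n$.*

**Proof.** We have

$$\delta(\gamma(t))\ge\max\{\delta(x)-t,\ ct\}\ge c(\delta(x)+t)/3.$$

Thus $x^+:=\gamma(3e^A\delta(x)/c)$ has the required growth, and $k(x,x^+)\le(3/c)\log(1+3e^A/c)$. For $x^-$, move a $k$-distance $A$ along the segment from $x$ to a nearest boundary point.

In (ii), the local Euclidean Lipschitz constants of $\delta g$ are bounded on $U$. This handles segments contained in $U$. If the segment $[x,x']$ leaves $U$, use $\delta(x)+\delta(x')\le|x-x'|$. $\triangle$

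## 3 Necessary Conditions on Feasible Sets

The results of this section hold for every $n$. We first show that metric regularity leaves only two possibilities for the cone. This is closely related to the description of compactly epi-Lipschitzian convex sets in [4].

**Proposition 3.1 (alternative for the cone).** *Let $f$ be Lipschitzian near $\bar x$, and let $F$ be metrically regular around $(\bar x,0)$. Then either $\operatorname{int}\Theta\ne\emptyset$, or some nonzero $y^*\in Y^*$ vanishes on $\Theta$.*

**Proof.** For small $r>0$, (1.2) gives $r\mathbb B_Y\subset f(\mathbb B_{2\mu r}(\bar x))+\Theta$. Hence $\mathbb B_Y\subset K+\Theta$ for a compact set $K$. Let $y_1,\dots,y_N$ be a $1/2$-net of $K$, and put $Py^*:=(\langle y^*,y_i\rangle)_{i\le N}$.

For $y^*$ in the positive polar cone $\Theta_+$, we have

$$\|y^*\|\le\max_{y\in K}|\langle y^*,y\rangle|\le|Py^*|+\|y^*\|/2,$$

and so $\|y^*\|\le2|Py^*|$. By weak* compactness, the convex cone $P\Theta_+$ is closed.

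Suppose that no nonzero functional vanishes on $\Theta$. If $Py_1^*+Py_2^*=0$ with $y_1^*,y_2^*\in\Theta_+$, then $y_1^*+y_2^*=0$, and therefore both functionals are zero. Thus $P\Theta_+$ is pointed. Choose $a\in\mathbb R^N$ with $\langle a,p\rangle\ge2|p|$ on $P\Theta_+$, and put $e:=\sum a_iy_i$. Then $\langle y^*,e\rangle\ge\|y^*\|$ on $\Theta_+$, and separation gives $e+\mathbb B_Y\subset\Theta$. $\triangle$

**Theorem 3.2 (necessity of the John conditions).** *Let (1.1) be globally metrically regular. Then $S$ satisfies* (I) *if $\operatorname{int}\Theta\ne\emptyset$, and* (E) *otherwise. If $f$ is Lipschitzian near $\bar x$ and $F$ is metrically regular around $(\bar x,0)$, the same conclusions hold locally at $\bar x$.*

**Proof.** Given $y_0\in F(x)$ and $e\in Y$, there is a $\mu\|e\|$-Lipschitz curve with

$$\gamma(0)=x\quad\text{and}\quad y_0+te\in F(\gamma(t)).\tag{3.1}$$

To obtain it, apply (1.2) successively to $y_0+j\varepsilon e$, $j=1,2,\dots$, interpolate linearly, and let $\varepsilon\downarrow0$ using the Arzelà–Ascoli theorem. In the global case $\gamma$ is defined for all $t\ge0$. In the local case, for fixed $e$, it is defined on an interval independent of $(x,y_0)$ near $(\bar x,0)$. Let $L$ be a Lipschitz constant of $f$.

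If $\operatorname{int}\Theta\ne\emptyset$, take $e$ with $e+\mathbb B_Y\subset\Theta$, and apply (3.1) with $x\in S$ and $y_0=0$. For $|x'-\gamma(t)|\le t/L$, we obtain

$$f(x')\in-te+t\mathbb B_Y-\Theta\subset-\Theta.$$

Rescaling time gives (I).

Otherwise, Proposition 3.1 provides a unit functional $y^*$ vanishing on $\Theta$. In particular, $\langle y^*,f\rangle=0$ on $S$. Fix $\bar x\in S$ and $e$ with $\langle y^*,e\rangle=1$. Given $x$, put $y_0:=f(x)-f(\bar x)\in F(x)$. Changing the signs of both $y^*$ and $e$, assume that $\langle y^*,y_0\rangle\ge0$. Then (3.1) yields $\langle y^*,f(\gamma(t))\rangle\ge t$, whence $d(\gamma(t);S)\ge t/L$. Rescaling time gives (E). $\triangle$

## 4 A Model on the Simplex

Throughout this section $n\ge4$. We use three classical facts, where PL means piecewise linear.

**(T1)** The union of two PL $d$-balls meeting in a common boundary $(d-1)$-ball is a PL ball. So is the closure of the complement of a PL $d$-ball in a PL $d$-sphere [16, Chapter 3].

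**(T2)** In a connected oriented smooth $d$-manifold without boundary, $d\ge2$, any two $N$-tuples of disjoint orientation-preserving smooth embeddings of the closed $d$-ball differ by a compactly supported diffeomorphism [9, Section 8.3].

**(T3)** A closed smooth manifold has a smooth, hence bi-Lipschitz, triangulation [19].

Let $\Delta:=\{\lambda\in\mathbb R^{n+1}_+\mid\lambda_0+\dots+\lambda_n=1\}$, and put

$$J:=[0,n+1],\quad J':=[\tfrac12,n+\tfrac12],\quad J_i:=[i,i+1],\quad Z:=[0,1]^{n-2},\quad\Pi:=J\times Z.$$

The first lemma identifies $\Delta$ with a box whose top and bottom are ribbons crossing all facets of $\Delta$ in order.

**Lemma 4.1 (ribbon coordinates).** *There is a bi-Lipschitz homeomorphism $\Phi=(\Phi_0,\dots,\Phi_n)\colon[0,1]\times\Pi\to\Delta$ such that*

$$C^{-1}d(s;J_i)\le\Phi_i(w,s,z)\le C\,d(s;J_i)\quad\text{for }w\in\{0,1\},\ (s,z)\in\Pi,\ 0\le i\le n.\tag{4.1}$$

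**Proof.** For $j=0,\dots,n+1$, let $p_j$ be the barycentre of the face

$$E_j:=\{\lambda\in\Delta\mid\lambda_i=0\text{ whenever }j\in J_i\}.$$

Thus $E_0$ and $E_{n+1}$ are facets, while the other $E_j$ have dimension $n-2$.

Choose an affine embedding $A_1$ of $Z$ onto a small neighborhood of $p_1$ in $E_1$. For $1\le j<n$, obtain $A_{j+1}$ by projecting $A_j$ onto the affine hull of $E_{j+1}$ along $p_{j+1}-p_j$. Put $A_0:=A_1+p_0-p_1$ and $A_{n+1}:=A_n+p_{n+1}-p_n$. If the initial neighborhood is small, each $A_j(Z)$ lies in the relative interior of $E_j$.

Define $\phi\colon\Pi\to\partial\Delta$ by $\phi(j,z):=A_j(z)$ and affine interpolation in $s$. The coordinate $\phi_i$ vanishes at the two integers in $J_i$ and is bounded away from zero at the other integers. Hence it satisfies the bounds in (4.1).

The sets $\phi(J_i\times Z)$ are convex truncated prisms in different facets. Consecutive prisms share a base, and the others are disjoint. So $\phi$ is a bi-Lipschitz embedding. By (T1), both its image and the closure of its complement in $\partial\Delta$ are PL balls.

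Regard $\phi$ as defined on the top face of $[0,1]\times\Pi$. Extend it by coning over the rest of the boundary, and then by coning over the box. This gives a bi-Lipschitz homeomorphism onto $\Delta$ satisfying (4.1) for $w=1$. Finally, precompose with a PL homeomorphism of the $(w,z_1)$-square that takes its top and bottom sides to disjoint subintervals of the top side. $\triangle$

The second lemma supplies an open mapping of $\Pi$ onto a sphere. It also supplies a function whose minima along the fibres occur only on segments in the ribbon direction.

**Lemma 4.2 (Hopf cell).** *Let $q:=\lfloor n/2\rfloor$. There are Lipschitzian mappings $b\colon\Pi\to\mathbb S^{2q-2}$ and $\tau\colon\Pi\to[0,1/2]$, and a number $\kappa_0>0$, such that $b$ is surjective and linearly open, and each $(s,z)\in\Pi$ has at least one of the following properties:*

**(a)** *$\tau$ descends at rate $\kappa_0$ at $(s,z)$ along the fibres of $b$.*

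**(b)** *$s\in J'$, and $b(s',z)=b(s,z)$ and $\tau(s',z)\le\tau(s,z)$ for all $s'\in J'$.*

**Proof.** We may assume that $n=2q$. For odd $n$, use the same construction on $J\times[0,1]^{2q-2}$ and ignore the last coordinate.

Let $\eta\colon\mathbb S^{2q-1}\subset\mathbb C^q\to\mathbb{CP}^{q-1}$ be the Hopf fibration. Give the sphere its geodesic metric and the base the quotient metric. Then $\cos d(\eta(p),\eta(a))=|(p,a)|$, where $(\cdot,\cdot)$ is the Hermitian product.

*Step 1: disjoint cylinders.* For small $r>0$, take a maximal $r/2$-separated set $\theta_1,\dots,\theta_N$ in the base. Choose $a_j\in\eta^{-1}(\theta_j)$ successively so that $-a_1,a_1,\dots,a_N$ have mutual distances greater than $5r$.

This is possible for the following reason. The number of points $\theta_i$ within distance $5r$ of a given $\theta_j$ is bounded independently of $r$. Each earlier choice over one of these points excludes an arc of length at most $10r$ from a fibre of length $2\pi$.

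Where $d(\eta(p),\theta_j)\le r$, define

$$\ell_j(p):=\big(|\arg(p,a_j)|-r\big)_+,\qquad\tau_j(p):=\ell_j(p)+\frac{100}{r}\,d(\eta(p),\theta_j),$$

with arguments in $[-\pi,\pi]$. The zero set $G_j$ of $\ell_j$ is a smoothly embedded solid cylinder whose generators are arcs of fibres. These cylinders are disjoint, since $G_j\subset\mathbb B_{2r}(a_j)$.

*Step 2: the function.* Let $\tau(p)$ be the minimum of those $\tau_j(p)$ that are defined. By maximality of the separated set, $\tau\le\pi+50$. On the other hand, $\tau_j\ge90$ where $d(\eta(p),\theta_j)\ge9r/10$. Thus $\tau$ is locally the minimum of a fixed finite family of Lipschitzian functions, and so it is Lipschitzian.

*Step 3: the hole.* Near $-a_1$, use coordinates $(t,\xi)$, where $t:=\arg(-(p,a_1))$ and $\xi$ is the vector of normal coordinates of $\eta(p)$ at $\theta_1$. Put

$$O:=\{|t|+|\xi|<r/10\},\qquad H:=\{|t|+|\xi|<r/100\},\qquad P:=\mathbb S^{2q-1}\setminus H.$$

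The set $O$ meets no $G_j$. On $O$ we have $\tau_1\le\pi+10$, whereas the other $\tau_j$ are at least $40$. Hence

$$\tau=\pi-r-|t|+100|\xi|/r\quad\text{on }O.\tag{4.2}$$

The restriction $\eta|_P$ is surjective. It is linearly open away from $\partial H$, since $\eta$ is a Riemannian submersion. At a point of $\partial H$, we can move $\xi$ to any nearby $\xi'$ while increasing $|t|$ by $|\xi'-\xi|$, and this move stays in $P$. Thus $\eta|_P$ is linearly open.

Take $p\in P$ and $j$ with $\tau(p)=\tau_j(p)$. If $\ell_j(p)>0$, moving along the fibre towards $G_j$ decreases $\tau$ at rate at least one. A short move of this kind stays in $P$, because on $\partial H$ it increases $|t|$ by (4.2). If $\ell_j(p)=0$, then $p\in G_j$. On the generator through $p$, the mapping $\eta$ is constant and $\tau\le\tau_j=\tau(p)$.

*Step 4: straightening.* Choose disjoint closed balls $D_1,\dots,D_N$ in the interior of $Z$. We claim that a bi-Lipschitz homeomorphism $P\to\Pi$ takes each $G_j$ onto $J'\times D_j$, generator by generator.

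First round off $H$ by a radial bi-Lipschitz homeomorphism supported in $O$. By (T2), the complement of the resulting ball is diffeomorphic to a closed ball. Identify it with a smoothly bounded convex body $\Pi'\subset\Pi$ containing all the cylinders $J'\times D_j$ in its interior. Next apply (T2) to slightly enlarged, rounded cylinders, reflecting a cross-sectional coordinate when orientations disagree. This puts each $G_j$ in the required position. Finally, stretch a thin collar of $\partial\Pi'$ radially so that $\Pi'$ fills $\Pi$. This proves the claim.

Transport $\eta$ and $\tau/200$ to $\Pi$. By Step 3, they satisfy the alternative (a), (b).

*Step 5: passage to the sphere.* Following Alexander [1], triangulate the oriented manifold $\mathbb{CP}^{q-1}$ by (T3) and subdivide barycentrically. Order the vertices of each new top-dimensional simplex by the dimensions of the faces they represent. Map this simplex affinely onto one of two standard simplices glued along their boundaries, according to the orientation of the ordering.

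Adjacent simplices have opposite signs. The resulting mapping is therefore Lipschitzian, surjective, and linearly open, and its target is bi-Lipschitz homeomorphic to $\mathbb S^{2q-2}$. Composing it with $\eta$ gives $b$. The alternative persists because the fibres only become larger. $\triangle$

## 5 Solution Sets of Metrically Regular Equations

We can now prove the main result.

**Theorem 5.1 (fibres of Lipschitz quotient mappings).** *Let $n$ and $m$ satisfy (1.3), and let $S\subset\mathbb R^n$ be nonempty and closed. The following are equivalent:*

**(i)** *$S=f^{-1}(0)$ for a Lipschitzian, globally metrically regular mapping $f\colon\mathbb R^n\to\mathbb R^m$.*

**(ii)** *$S$ satisfies* (E).

**Proof.** Theorem 3.2 with $\Theta=\{0\}$ gives (i)$\Rightarrow$(ii).

For the converse, it suffices to treat $m=2q-1$ with $q=\lfloor n/2\rfloor$, the largest value allowed by (1.3). Indeed, the quotient mapping $\mathbb C^2\to\mathbb C^2/\mathbb S^1$ takes balls onto balls of the same radius. Its target is a cone over a round $2$-sphere, and so is bi-Lipschitz homeomorphic to $\mathbb R^3$. Taking products with the identity gives Lipschitz quotient mappings $\mathbb R^{l+1}\to\mathbb R^l$, $l\ge3$, that vanish only at the origin. Composing with them lowers $m$ without changing the zero set.

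Put $U:=\mathbb R^n\setminus S$, with $\delta$ and $k$ as in Section 2.

*Step 1: folding $U$ onto $\Delta$.* Take a Whitney decomposition of $U$ into closed dyadic cubes [17, Chapter VI]. Their diameters are comparable to their distances from $S$, and touching cubes have comparable sizes.

Call a face of one of these cubes, of any dimension from $0$ to $n$, a *cell* if it contains no smaller such face of the same dimension. The relative interiors of the cells partition $U$, and the boundary of each cell is a union of cells. Triangulate the cells in order of dimension by coning from their centres. Colour the centre of an $i$-dimensional cell with $i$.

Each $n$-simplex $T$ of this triangulation has one vertex of each colour $0,\dots,n$. There are only finitely many shapes up to similarity, and $\operatorname{diam}T$ is comparable to $\delta$ on $T$. Let $\lambda\colon U\to\Delta$ record barycentric coordinates by colour. This mapping is $k$-Lipschitz and takes each $T$ onto $\Delta$, with

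$$C^{-1}k(x,x')\le|\lambda(x)-\lambda(x')|\le C\,k(x,x')\quad\text{for }x,x'\in T.\tag{5.1}$$

Using Lemmas 4.1 and 4.2, write

$$(w(x),s(x),z(x)):=\Phi^{-1}(\lambda(x)),\qquad\sigma(x):=b(s(x),z(x)).$$

Then $\sigma\colon(U,k)\to\mathbb S^{m-1}$ is Lipschitzian and linearly open. It maps every $n$-simplex onto the sphere.

*Step 2: the ribbon network.* Take one copy of $J'$ for each $n$-simplex $T$. Identify $(T,s)$ with $(T',s)$ when $T$ and $T'$ have the same vertex of colour $i$ for every $i$ such that $s\notin J_i$. The quotient $\Gamma$ is a graph of bounded degree with edges of length $1$ or $1/2$. Denote its points by $[T,s]$ and its length metric by $d_\Gamma$.

For $w\in\{0,1\}$ and $z\in Z$, let $\iota_{w,z}[T,s]$ be the point $x\in T$ with $\lambda(x)=\Phi(w,s,z)$. By (4.1), this defines an injective mapping $\iota_{w,z}\colon\Gamma\to U$. These mappings are uniformly Lipschitzian for $k$, and their images partition the set

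$$G:=\{x\in U\mid w(x)\in\{0,1\},\ s(x)\in J'\}.$$

Put $h:=\log\delta\circ\iota_{1,0}$. It is Lipschitzian on $\Gamma$, and $|h[T,s]-\log\delta(x)|\le C$ for $x\in T$. We claim that both $h$ and $-h$ satisfy the hypothesis of Proposition 2.2.

The number of simplices meeting an open $k$-ball is bounded in terms of its radius. The ball remains connected after removing the faces of codimension at least two. Hence any two of these $n$-simplices are joined by a chain of bounded length in which consecutive members share a facet. If that facet omits colour $i$,ves the two copies of $J'$ are identified over $J_i\cap J'$. Thus simplices at bounded $k$-distance have their copies of $J'$ at bounded $d_\Gamma$-distance. The claim now follows from (E) and Proposition 2.3(i), with $A$ sufficiently large.

We obtain Lipschitzian functions $v_1,v_0$ on $\Gamma$, each at bounded distance from $h$. For some $\varepsilon>0$, the function $v_1$ ascends and $v_0$ descends at rate $\varepsilon$ everywhere.

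*Step 3: extension from the network.* Define $v$ on $G$ by

$$v\big(\iota_{w,z}[T,s]\big):=v_w[T,s].$$

The difference $v-\log\delta$ is bounded. We show that $v$ is $k$-Lipschitz. By this boundedness, it suffices to consider

$$x=\iota_{w,z}[T,s],\qquad x'=\iota_{w',z'}[T',s']$$

with $\ell:=k(x,x')$ below a fixed small constant. Since $|w-w'|+|s-s'|\le C\ell$, we have $w=w'$.

Join $x$ to $x'$ by a $k$-geodesic, and let $I$ be the set of colours $i$ for which $\lambda_i$ vanishes somewhere on it. For $i\notin I$, the vertex of colour $i$ carrying positive barycentric weight is locally constant along the geodesic. So $T$ and $T'$ share this vertex. For $i\in I$, (4.1) gives

$$d(s;J_i)\le C\lambda_i(x)\le C\ell<1/2.$$

If $s\in J_i$ for all $i\in I$, put $s^*:=s$. Otherwise let $s^*$ be the integer nearest to $s$. In either case $s^*\in J'$, $|s^*-s|\le C\ell$, and $s^*\in J_i$ for all $i\in I$. Therefore $[T,s^*]=[T',s^*]$, and

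$$d_\Gamma([T,s],[T',s'])\le|s-s^*|+|s^*-s'|\le C\ell.$$

This proves the Lipschitz estimate. Extend $v-\log\delta$ by McShane's formula and truncate. We may then regard $v$ as a $k$-Lipschitz function on all of $U$, with $v-\log\delta$ bounded.

*Step 4: the radial part.* For a large constant $\Lambda$, put

$$W(x):=(2w(x)-1)\big(1-\tau(s(x),z(x))\big),\qquad u:=v+\Lambda W.$$

Then $u$ is $k$-Lipschitz and $u-\log\delta$ is bounded. We claim that, for some $\kappa_1>0$,

$$u\text{ both ascends and descends at rate }\kappa_1\text{ along the fibres of }\sigma,\text{ everywhere on }(U,k).\tag{5.2}$$

Consider ascent at a point $x\in T$ with coordinates $(w,s,z)$. There are three cases.

- If $w<1$, increase $w$ within $T$. This preserves $\sigma$, and $\partial W/\partial w=2(1-\tau)\ge1$.
- If $w=1$ and Lemma 4.2(a) holds at $(s,z)$, keep $w=1$ and decrease $\tau$ along the fibre of $b$, again within $T$.

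In these two cases, (5.1) shows that $W$ ascends along the fibre at a uniform positive rate. Fix $\Lambda$ so that $\Lambda$ times this rate exceeds the Lipschitz constant of $v$ by at least one. Then $u$ ascends at rate one.

- If $w=1$ and Lemma 4.2(b) holds, then $x=\iota_{1,z}[T,s]$. Move along $\iota_{1,z}(\Gamma)$ so that $v_1$ ascends at rate $\varepsilon$. By (b), $\sigma$ is unchanged and $W\ge W(x)$. Hence $u$ ascends at rate $\varepsilon/C$.

For descent, decrease $w$ if $w>0$. If $w=0$, then $W=\tau-1$, and the last two arguments apply with $v_0$ in place of $v_1$. This proves (5.2).

*Step 5: regularity on $U$.* Define

$$f:=e^u\sigma\ \text{ on }U,\qquad f:=0\ \text{ on }S.$$

Then $f^{-1}(0)=S$, and $f$ is Lipschitzian by Proposition 2.3(ii).

Fix a unit vector $y^*$ and put $\psi:=\langle y^*,f\rangle$. For $x\in U$ and $a:=\langle y^*,\sigma(x)\rangle$, we have

$$e^{-u(x)}\big(\psi(x')-\psi(x)\big)=a\big(u(x')-u(x)\big)+\langle y^*,\sigma(x')-\sigma(x)\rangle+O(k(x,x')^2).\tag{5.3}$$

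Let $L$ be a $k$-Lipschitz constant of $u$, and let $c_0$ be a linear openness constant of $\sigma$. Set $a_0:=\min\{1/2,\ c_0/(4L)\}$.

If $|a|\ge a_0$, then (5.2) and (5.3) show that $e^{-u(x)}\psi$ descends at $x$ at $k$-rate $a_0\kappa_1$.

If $|a|<a_0$, the component of $y^*$ tangent to the sphere at $\sigma(x)$ has norm greater than $1/2$. For every small $r$, linear openness gives $x'$ with $k(x,x')\le r$ and

$$\langle y^*,\sigma(x')-\sigma(x)\rangle\le-c_0r/2.$$

The first term on the right of (5.3) is at most $c_0r/4$. So we obtain descent at $k$-rate $c_0/4$.

Since $e^u/\delta$ is bounded below by a positive constant, $\psi$ descends on $U$ at a Euclidean rate $\kappa>0$ independent of $x$ and $y^*$.

*Step 6: regularity on $S$.* Let $x\in S$. By (E), $x$ belongs to the closure of $U$, so there are $n$-simplices converging to $x$. Each of them is mapped by $\sigma$ onto the sphere. Hence there are $x_j\to x$ with $\psi(x_j)<0$.

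The set $\{\psi\le\psi(x_j)\}$ is contained in $U$. Proposition 2.1(i) therefore gives $\min_{\mathbb B_r(x_j)}\psi\le-\kappa r$ for every $r>0$. Passing to the limit,

$$\min_{\mathbb B_r(x)}\psi\le-\kappa r=\psi(x)-\kappa r.$$

Thus $\psi$ descends at rate $\kappa$ on $S$ too. Proposition 2.1(iii) shows that $f$ is globally metrically regular. $\triangle$

Condition (E) does not involve $m$ and passes to nonempty closed subsets. In the range (1.3), the class of fibres is therefore independent of the number of equations, and every nonempty closed subset of a fibre is again a fibre.

## 6 Characterization of Feasible Sets of Cone-Constrained Systems

It remains to add the simpler interior case and to localize.

**Theorem 6.1 (global characterization).** *Let $n\ge4$, and let $S\subset\mathbb R^n$ be nonempty and closed. The following are equivalent:*

**(i)** *$S$ is the feasible set of a globally metrically regular Lipschitzian system (1.1), for some Banach space $Y$ and closed convex cone $\Theta$.*

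**(ii)** *$S$ satisfies* (I) *or* (E).

**(iii)** *$S$ is the feasible set of such a system consisting of one inequality or of three equations.*

*One inequality corresponds to* (I)*, and this correspondence holds for every $n$. Three equations correspond to* (E).

**Proof.** By Theorems 3.2 and 5.1, we only need to construct an inequality under (I). If $S=\mathbb R^n$, take $-|x|\le0$.

Otherwise put $U:=\operatorname{int}S$. Propositions 2.2 and 2.3(i) give a $k$-Lipschitz function $v$ on $U$ that ascends at a uniform rate, with $v-\log\delta$ bounded. Define

$$\varphi:=-e^v\ \text{ on }U,\qquad\varphi:=d(\cdot;S)\ \text{ elsewhere}.$$

Then $S=\{\varphi\le0\}$, and $\varphi$ is Lipschitzian by Proposition 2.3(ii). It descends at a uniform Euclidean rate on $U$ and at rate one outside $S$. At a boundary point, the path in (I) satisfies $\varphi(\gamma(t))\le-t/C$. Proposition 2.1(ii) completes the proof. $\triangle$

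The next result concerns the local notion of metric regularity used in [13].

**Theorem 6.2 (local characterization).** *Let $n\ge4$, let $S\subset\mathbb R^n$ be closed, and let $\bar x\in S$. Then $S$ coincides near $\bar x$ with the feasible set of a locally Lipschitzian system (1.1) that is metrically regular around $(\bar x,0)$ if and only if* (I) *or* (E) *holds locally at $\bar x$. One inequality suffices in the first case, for every $n$. In the second case, $m$ equations suffice for any $m$ in (1.3).*

**Proof.** Necessity is contained in Theorem 3.2. For sufficiency, we modify $S$ away from $\bar x$ so that the corresponding global condition holds. Let $c,\rho$ be the local constants, and put $\varepsilon:=c\rho/2$.

Under (E), take $S':=S\cap\mathbb B_\varepsilon(\bar x)$. From a point with $|x-\bar x|\ge2\varepsilon$, move radially away from $\bar x$. From any other point, follow the given path until time $\rho$. Its endpoint is at distance at least $c\rho=2\varepsilon$ from $\bar x$, and we continue radially. For $t\ge\rho$,

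$$d(\gamma(t);S')\ge\varepsilon+t-\rho\ge ct/2.$$

Hence $S'$ satisfies (E).

Under (I), take $S':=\mathbb R^n$ if $\bar x\in\operatorname{int}S$. Otherwise take $S':=S\cup\{x\mid|x-\bar x|\ge\varepsilon\}$. Radial paths work when $|x-\bar x|\ge\varepsilon$. For the remaining points of $S'$, the preceding concatenation works because $\bar x$ is in the closure of $\mathbb R^n\setminus S$. Thus $S'$ satisfies (I).

Now apply Theorem 5.1 or Theorem 6.1 to $S'$. $\triangle$

## 7 Applications to Constraint Qualifications

Let $\partial$ denote the limiting subdifferential. A Fréchet subgradient at a point of descent at rate $\kappa$ has norm at least $\kappa$. Moreover, if $f\colon\mathbb R^n\to\mathbb R^m$ is globally metrically regular with constant $\mu$, its unit scalarizations descend at rate $1/\mu$. The mappings in Theorem 5.1 therefore satisfy

$$0\notin\partial\langle y^*,f\rangle(x)\quad\text{for all }x\in\mathbb R^n\text{ and }y^*\ne0.\tag{7.1}$$

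At feasible points, this is the qualification condition (6.13) of [13] for $\Theta=\{0\}$.

Semi-infinite inequality systems have the solid cone $l^\infty_+(T)$, so they belong to the other case. By [13, Theorem 7.5] and Theorem 3.2, the qualification condition used there forces (I) locally. Conversely, a set satisfying (I) locally at $\bar x$ is described near $\bar x$ by one inequality with $0\notin\partial\varphi(\bar x)$.

**Corollary 7.1 (universality of regular equations).** *Let $n$ and $m$ satisfy (1.3).*

**(i)** *For every nonempty closed $A\subset\mathbb R^{n-1}$, the set $A\times\{0\}$ is a fibre of a Lipschitz quotient mapping $\mathbb R^n\to\mathbb R^m$.*

**(ii)** *For every $d\in(0,n)$, some Cantor set of Hausdorff dimension $d$ is such a fibre.*

**(iii)** *If a nonempty closed set $S$ satisfies* (E)*, every Lipschitzian mapping $S\to\mathbb R^m$ extends to a Lipschitz quotient mapping on $\mathbb R^n$.*

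**Proof.** For (i), moving perpendicularly away from the hyperplane verifies (E).

For (ii), let $K\subset\mathbb R$ be a self-similar two-piece Cantor set of dimension $d/n$. Then $K^n$ has dimension $d$. There is $a>0$ such that every interval of radius $r$ contains a point at distance at least $ar$ from $K$.

Given $x$ and $j\in\mathbb Z$, choose $\alpha_j,\beta_j$ within $2^j$ of $x_1,x_2$, respectively, and at distance at least $a2^j$ from $K$. Keep the other coordinates fixed and follow the segments

$$(\alpha_j,\beta_j)\to(\alpha_{j+1},\beta_j)\to(\alpha_{j+1},\beta_{j+1})$$

during the time interval $[6\cdot2^j,12\cdot2^j]$. Their total length is at most $6\cdot2^j$, and they stay at distance at least $a2^j$ from $K^n$. Their concatenation starts at $x$ and verifies (E) with $c=a/12$.

For (iii), take any Lipschitzian extension $g$, and take $f$ from Theorem 5.1. For large $\Lambda$, every unit scalarization of $g+\Lambda f$ descends at rate one. Apply Proposition 2.1(iii). $\triangle$

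By (i), any optimization problem with a nonempty closed feasible set in $\mathbb R^l$, $l\ge3$, can be rewritten with one additional variable and three Lipschitzian equations satisfying (7.1) everywhere. This is an existence statement, and we make no claim about the cost of evaluating these equations. It shows that, once an auxiliary variable is allowed, the limiting qualification condition places no restriction on the feasible set.

**Proposition 7.2 (three equations are needed).** *Let $n\ge3$ and $m\in\{1,2\}$. If $f\colon\mathbb R^n\to\mathbb R^m$ is continuous and metrically regular around $(\bar x,0)$, then $\bar x$ is not an isolated zero. Since a singleton satisfies* (E)*, Theorem 5.1 fails for these $m$.*

**Proof.** Suppose that $\bar x$ is isolated. If $m=1$, then $f$ has constant sign on a small punctured ball, which contradicts openness.

If $m=2$, the punctured ball is simply connected, so $f=|f|e^{i\theta}$ there with $\theta$ real and continuous. On a sufficiently small ball, metric regularity gives $|x-\bar x|\le\mu|f(x)|$. For small $\varepsilon>0$, the points of this ball with $|f|=\varepsilon$ form a nonempty compact subset of its interior. The function $\theta$ attains a maximum on this set, contradicting the openness of $f$ at a maximizer. $\triangle$

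Several cases remain outside our results. We do not characterize the fibres for $m\le2$, for $m=n$, or for $m=n-1$ with $n$ odd. The last restriction comes from the use of a Hopf fibration in Lemma 4.2, and we do not know whether it is necessary. An extension of Theorem 5.1 to $n=m=3$ would give nondiscrete fibres in equal dimensions, whose existence is a question raised in [2]. These remaining cases do not affect Theorems 6.1 and 6.2, which cover all Banach range spaces and closed convex cones when $n\ge4$.

## References

[1] Alexander, J.W.: Note on Riemann spaces, *Bull. Amer. Math. Soc.* **26**, 370–372 (1920)

[2] Bates, S., Johnson, W.B., Lindenstrauss, J., Preiss, D., Schechtman, G.: Affine approximation of Lipschitz functions and nonlinear quotients, *Geom. Funct. Anal.* **9**, 1092–1127 (1999)

[3] Bolte, J., Hochart, A., Pauwels, E.: Qualification conditions in semialgebraic programming, *SIAM J. Optim.* **28**, 1867–1891 (2018)

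[4] Borwein, J.M., Lucet, Y., Mordukhovich, B.S.: Compactly epi-Lipschitzian convex sets and functions in normed spaces, *J. Convex Anal.* **7**, 375–393 (2000)

[5] Clarke, F.H.: *Optimization and Nonsmooth Analysis*, Wiley, New York (1983)

[6] Cornet, B., Czarnecki, M.-O.: Smooth representations of epi-Lipschitzian subsets of $\mathbb R^n$, *Nonlinear Anal.* **37**, 139–160 (1999)

[7] Csörnyei, M.: Can one squash a space into the plane without squashing?, *Geom. Funct. Anal.* **11**, 933–952 (2001)

[8] Gehring, F.W., Osgood, B.G.: Uniform domains and the quasi-hyperbolic metric, *J. Analyse Math.* **36**, 50–74 (1979)

[9] Hirsch, M.W.: *Differential Topology*, Springer, New York (1976)

[10] Ioffe, A.D.: Metric regularity and subdifferential calculus, *Russian Math. Surveys* **55**, 501–558 (2000)

[11] John, F.: Rotation and strain, *Comm. Pure Appl. Math.* **14**, 391–413 (1961)

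[12] Johnson, W.B., Lindenstrauss, J., Preiss, D., Schechtman, G.: Uniform quotient mappings of the plane, *Michigan Math. J.* **47**, 15–31 (2000)

[13] Mordukhovich, B.S., Nghia, T.T.A.: Nonsmooth cone-constrained optimization with applications to semi-infinite programming, *Math. Oper. Res.* **39**, 301–324 (2014)

[14] Randrianantoanina, B.: On the structure of level sets of uniform and Lipschitz quotient mappings from $\mathbb R^n$ to $\mathbb R$, *Geom. Funct. Anal.* **13**, 1329–1358 (2003)

[15] Robinson, S.M.: Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems, *SIAM J. Numer. Anal.* **13**, 497–513 (1976)

[16] Rourke, C.P., Sanderson, B.J.: *Introduction to Piecewise-Linear Topology*, Springer, Berlin (1972)

[17] Stein, E.M.: *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, Princeton (1970)

[18] Walsh, J.J.: Monotone and open mappings on manifolds, I, *Trans. Amer. Math. Soc.* **209**, 419–432 (1975)

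[19] Whitehead, J.H.C.: On $C^1$-complexes, *Ann. of Math.* **41**, 809–824 (1940)

**Correction.** In the solid-cone case of the proof of Theorem 3.2, the lifting (3.1) is applied with the direction $-e$, which gives $f(\gamma(t))\in-te-\Theta$ as used there.
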